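\documentclass[11pt,reqno]{amsart}

\title[Rigidity of Jacobi's Solution]{Rigidity of Jacobi's Solution of the\\ Discrete Hamilton--Jacobi Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\C{\mathbb{C}}
\def\Ld{L_{\rm d}}
\def\Sd{S_{\rm d}}
\def\cV{\mathcal{V}}
\def\cC{\mathcal{C}}
\def\one{\mathbf{1}}
\def\defeq{\mathrel{\mathop:}=}
\renewcommand{\theenumi}{\roman{enumi}}

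\begin{document}

\begin{abstract}
In continuous time, Jacobi's solution of the Hamilton--Jacobi equation for an oscillator breaks down at the first caustic.
In discrete time it can step over every caustic.
We ask which nonlinear systems on $\R^{n}$ do so.
Assuming that there is a nonresonant elliptic equilibrium, we prove that all orbits of such a system are stable and almost periodic.
Under a generic condition on the linearization, the discrete Hamiltonian map belongs to an $n$-torus of $C^{1}$ symplectic diffeomorphisms.
If the equilibrium is non-gyroscopic, then the discrete Lagrangian separates into $n$ systems with one degree of freedom, and the map is topologically conjugate to its linearization on the whole phase space.
No convexity, smallness, or Diophantine condition is assumed.
For $n=1$ we obtain a trichotomy without assuming an equilibrium.
As an application, the St\"ormer--Verlet method for an analytic potential with a nonresonant elliptic equilibrium has a global Jacobi solution only if the potential is quadratic.
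\end{abstract}

\maketitle

\section{Introduction}
\subsection{Jacobi's Solution in Discrete Time}
Ohsawa, Bloch, and Leok~\cite{OhBlLe2011} developed a Hamilton--Jacobi theory for discrete mechanics~\cite{MaWe2001}, extending the work of Elnatanov and Schiff~\cite{ElSc1996}.
One of their results~\cite[Theorem~3.3]{OhBlLe2011} is that the action sum along an orbit,
\begin{equation}
  \label{eq:Jacobi}
  \Sd^{k}(q_{0},q_{k}) \defeq \sum_{j=0}^{k-1}\Ld(q_{j},q_{j+1}),
\end{equation}
solves the discrete Hamilton--Jacobi equation as a function of $q_{k}$ and $k$.
This is the discrete version of Jacobi's solution.
It is a well-defined function only as long as the endpoints determine the orbit.

For a continuous-time mechanical system with an elliptic equilibrium, this fails in finite time, because the orbits leaving a point come to a focus again.
A discrete system, however, sees only integer times.
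Jacobi's solution of the discrete harmonic oscillator is
\begin{equation}
  \label{eq:HO}
  \Sd^{k}(q_{0},q)=\frac{(q^{2}+q_{0}^{2})\cos k\omega-2q_{0}q}{2\sin k\omega},
\end{equation}
and it exists for {\em every} $k\ge1$ if $\omega/\pi$ is irrational.
Its Hessian $\cot k\omega$ solves a discrete Riccati equation and jumps over infinitely many poles.

The discrete Hamilton--Jacobi equation generalizes the discrete Riccati equation to nonlinear systems~\cite[Section~5]{OhBlLe2011}.
It is therefore natural to ask: {\em Which nonlinear discrete systems oscillate and yet have a global Jacobi solution for all time?}

\subsection{Connection with Systems without Conjugate Points}
The closest results that we know concern twist maps of $T^{*}\T^{n}$ without conjugate points, a subject that goes back to the theorem of Hopf~\cite{Ho1948} on Riemannian tori.
Cheng and Sun~\cite{ChSu1996} for $n=1$, and Arcostanzo~\cite{Ar2021} for all $n$, showed that the phase space of such a map is foliated by invariant graphs; see also Florio and Le~Calvez~\cite{FlLe2021}.
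Bialy and MacKay~\cite{BiMa2004} showed that a Frenkel--Kontorova model without conjugate points has a constant potential.
In that setting all orbits minimize the action, and the proofs rely on this fact.

On $\R^{n}$, Eq.~\eqref{eq:HO} shows that there is a second possibility, in which long orbit segments are saddle points of large index.
To our knowledge, it has not been studied.
It turns out to resemble the Wiedersehen property of Green~\cite{Gr1963}: the orbits leaving a point refocus exactly, but they do so between the discrete times.
A different treatment of caustics in discrete Hamilton--Jacobi theory, which propagates multivalued solutions by Morse families, is given by Jim\'enez Alburquerque, Leok, Sard\'on, and Zhao~\cite{JiLeSaZh2026}.

\subsection{Main Results}
Suppose that Jacobi's solution is global and that there is a nonresonant elliptic equilibrium; the terms are defined in Section~\ref{sec:Setting}.
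We first show that the iterates of the discrete Hamiltonian map are equi-Lipschitz on compact sets and generate a compact group (Theorem~\ref{thm:Stability}).
If the linearization satisfies an open and dense condition, then this group is an $n$-torus of $C^{1}$ symplectic diffeomorphisms (Theorem~\ref{thm:Torus}).
Hence all orbits, however far from the equilibrium, are quasi-periodic with the frequencies of the linearization.

If the equilibrium is non-gyroscopic, as it is whenever $\Ld(q,q')=\Ld(q',q)$, then the variables separate (Theorem~\ref{thm:Separation}).
Namely, in suitable global coordinates and up to a null Lagrangian, $\Ld$ is a sum of $n$ discrete Lagrangians with one degree of freedom, each of which generates a map topologically conjugate to a rotation.
These summands need not be quadratic in any coordinates (Example~\ref{ex:Nonlinear}).
For the St\"ormer--Verlet method with an analytic potential, however, only the Riccati case occurs (Theorem~\ref{thm:Verlet}).

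These conclusions do not follow from nonresonance alone.
Smooth area-preserving maps with an irrational elliptic fixed point can be unstable~\cite{AnKa1970}, and the classical linearization theorem of R\"ussmann~\cite{Ru1967} is local and assumes analyticity, a Diophantine condition, and a trivial Birkhoff normal form.

Our main tool is the cyclic order on Lagrangian subspaces defined by the Maslov index~\cite{LiVe1980}.
We borrow the use of its compact order intervals, and of the proper action on positive triples, from the theory of maximal representations~\cite{BuIoLaWi2005}.
We also use a theorem of van Dantzig and van der Waerden on isometry groups and the averaging argument of Bochner~\cite{Bo1945}.

\subsection{Outline of the Paper}
Section~\ref{sec:Setting} fixes the setting.
Sections~\ref{sec:Stability} and \ref{sec:Torus} prove the stability theorem and construct the torus action.
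Section~\ref{sec:Separation} gives a trichotomy for one degree of freedom and then proves the separation of variables.
Section~\ref{sec:Verlet} treats the St\"ormer--Verlet method, and Section~\ref{sec:Complete} extends the results to other complete solutions.
The facts that we need about Lagrangian subspaces are collected in Appendix~\ref{asec:Order}.

\section{Discrete Mechanics and Jacobi's Solution}
\label{sec:Setting}
\subsection{Global Jacobi Solutions}
Let $Q=\R^{n}$, write $z=(q,p)$ for the points of $T^{*}Q=\R^{2n}$, and let $\pi_{Q}(q,p)=q$.
All given functions and maps are of class $C^{\infty}$.
A discrete Lagrangian $\Ld:Q\times Q\to\R$ is {\em hyperregular} if both of its discrete Legendre transforms are diffeomorphisms.
Then the equations
\begin{equation}
  \label{eq:DEL}
  p_{k}=-D_{1}\Ld(q_{k},q_{k+1}),
  \qquad
  p_{k+1}=D_{2}\Ld(q_{k},q_{k+1})
\end{equation}
define a symplectic diffeomorphism $F:(q_{k},p_{k})\mapsto(q_{k+1},p_{k+1})$, the discrete Hamiltonian map.

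\begin{definition}
  A hyperregular discrete Lagrangian has a {\em global Jacobi solution} if the map $(q_{0},p_{0})\mapsto(q_{0},q_{k})$ is a diffeomorphism of $\R^{2n}$ for every $k\ge1$.
\end{definition}

In this case, Eq.~\eqref{eq:Jacobi} defines smooth functions on $Q\times Q$ with $D_{2}\Sd^{k}(q_{0},q_{k})=p_{k}$, and they satisfy the discrete Hamilton--Jacobi equation
\begin{equation*}
  \Sd^{k+1}(q_{0},q_{k+1})-\Sd^{k}(q_{0},q_{k})=\Ld(q_{k},q_{k+1}).
\end{equation*}
Most of our results need only the following infinitesimal consequence, which makes sense for any symplectic diffeomorphism $F$ of $\R^{2n}$:
\begin{equation}
  \label{eq:J}
  \det\frac{\partial q_{k}}{\partial p_{0}}(z)\neq0
  \quad\text{for all $z\in\R^{2n}$ and $k\ge1$}.
  \tag{J}
\end{equation}

Let $V\defeq\{0\}\times\R^{n}$ be the vertical subspace, and define the Lagrangian subspaces
\begin{equation*}
  V_{k}(z)\defeq DF^{k}(F^{-k}z)\,V,\qquad k\in\Z.
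\end{equation*}
When Jacobi's solution is global and $k\ge1$, these are the tangent spaces of the graphs of $D_{2}\Sd^{k}(q_{0},\cdot)$.
They satisfy
\begin{equation}
  \label{eq:shift}
  DF^{k}(z)\,V_{j}(z)=V_{j+k}(F^{k}z).
\end{equation}
Charts, the order $<$, positive tuples, and intervals of Lagrangian subspaces are defined in Appendix~\ref{asec:Order}.

\begin{lemma}
  \label{lem:Transfer}
  Assume \eqref{eq:J}.
  Then the subspaces $V_{k}(z)$, $k\in\Z$, are pairwise transversal.
  For distinct $j,k,l$, the inertia of $V_{k}(z)-V_{j}(z)$ in the chart of $V_{l}(z)$ does not depend on $z$.
  In particular, a tuple $(V_{k_{1}},\dots,V_{k_{m}})$ that is positive at one point is positive at every point.
\end{lemma}

\begin{proof}
  Condition~\eqref{eq:J} says that $V_{k}$ is transversal to $V_{0}$ for $k\ge1$, so the first claim follows from Eq.~\eqref{eq:shift}.
  Thus $V_{k}-V_{j}$ is nonsingular everywhere, and its inertia is locally constant on the connected space $\R^{2n}$.
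\end{proof}

\subsection{Elliptic Equilibria}
An {\em equilibrium} is a fixed point $z_{*}=(q_{*},p_{*})$ of $F$.
It is {\em nonresonant elliptic} if the eigenvalues of $A\defeq DF(z_{*})$ are $e^{\pm\mathrm{i}\omega_{1}},\dots,e^{\pm\mathrm{i}\omega_{n}}$, where the real numbers $\omega_{1},\dots,\omega_{n},\pi$ are rationally independent.
The tangent space at $z_{*}$ is then the symplectic direct sum of $n$ invariant planes, the {\em normal planes}.
After adjusting the signs of the $\omega_{j}$, we identify it symplectically with $\C^{n}$ so that
\begin{equation*}
  A=R_{\omega},
  \qquad
  R_{t}\defeq\operatorname{diag}(e^{\mathrm{i}t_{1}},\dots,e^{\mathrm{i}t_{n}}),
  \qquad
  t\in\T^{n}\defeq\R^{n}/2\pi\Z^{n}.
\end{equation*}
Thus $V_{k}(z_{*})=R_{k\omega}V$, and $\{k\omega\}_{k\ge k_{0}}$ is dense in $\T^{n}$ for every $k_{0}$.
We write $\one\defeq(1,\dots,1)$, so that $R_{s\one}=e^{\mathrm{i}s}$.

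\begin{definition}
  A Lagrangian subspace at $z_{*}$ is {\em split} if it is a sum of $n$ lines, one in each normal plane.
  A nonresonant elliptic equilibrium is {\em non-gyroscopic} if $V$ is split.
  It is {\em simple} if there exists $t\in\T^{n}$ such that
  \begin{equation}
    \label{eq:simple}
    \dim(R_{t+s\one}V\cap V)\le1\quad\text{for all }s\in\R.
  \end{equation}
\end{definition}

\begin{proposition}
  \label{prop:Equilibria}
  A nonresonant elliptic equilibrium is non-gyroscopic if $n=1$, or if $F$ is defined by a discrete Lagrangian with $\Ld(q,q')=\Ld(q',q)$.
  A non-gyroscopic equilibrium is simple.
  Moreover, simplicity is an open and dense condition on the position of $V$ in the Lagrangian Grassmannian of $\C^{n}$.
\end{proposition}

\begin{proof}
  The case $n=1$ is trivial.
  If $\Ld$ is symmetric, then Eq.~\eqref{eq:DEL} shows that $p_{*}=0$ and that $\varrho(q,p)\defeq(q,-p)$ conjugates $F$ to $F^{-1}$.
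  So $\varrho$ commutes with $A+A^{-1}$, whose eigenspaces are the normal planes.
  Hence both eigenspaces of $\varrho$, namely $V$ and $\R^{n}\times\{0\}$, are split.

  If $V$ is split, then
  \begin{equation}
    \label{eq:count}
    \dim(R_{t}V\cap R_{t'}V)=\#\{i \mid t_{i}\equiv t'_{i} \bmod \pi\},
  \end{equation}
  and so Eq.~\eqref{eq:simple} holds whenever the $t_{i}$ are distinct modulo $\pi$.

  In general, write $V=u\R^{n}$ with $u$ unitary, and put $w=uu^{T}$.
  Then $\dim(R_{t}V\cap V)=\dim_{\C}\ker(R_{t}wR_{t}-w)$, so Eq.~\eqref{eq:simple} says that the unitary matrix $R_{t}wR_{t}w^{-1}$ has distinct eigenvalues.
  This is an open condition.
  For $t$ as above, the discriminant of this matrix is a real-analytic function of $V$ that does not vanish identically, and so the condition is dense.
\end{proof}

\section{Stability Theorem}
\label{sec:Stability}
At the equilibrium, the subspaces $V_{k}$ interlace one another in many ways.
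By Lemma~\ref{lem:Transfer}, they interlace in the same ways at every point.
This leaves the derivatives of the iterates no room to grow.

\begin{theorem}[Stability]
  \label{thm:Stability}
  Let $F$ be a symplectic diffeomorphism of $\R^{2n}$ that satisfies \eqref{eq:J} and has a nonresonant elliptic equilibrium.
  Then the closure $G$ of $\{F^{k}\}_{k\in\Z}$ in the compact-open topology is a compact abelian group of homeomorphisms, and
  \begin{equation}
    \label{eq:bounded}
    \sup_{k\in\Z}\,\sup_{z\in K}\|DF^{k}(z)\|<\infty
  \end{equation}
  for every compact set $K$.
  In particular, every orbit is bounded, almost periodic, and Lyapunov stable.
\end{theorem}

\begin{proof}
  We first show that, for every compact set $K$, there is a constant $C_{K}$ such that
  \begin{equation}
    \label{eq:return}
    \|DF^{k}(z)\|\le C_{K}\quad\text{whenever $z\in K$ and $F^{k}z\in K$}.
  \end{equation}
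  By Proposition~\ref{prop:Order}(i) and (iv), there is $\varepsilon>0$ such that $(R_{t^{1}}V,\dots,R_{t^{9}}V)$ is positive whenever each $t^{m}\in\T^{n}$ is within $\varepsilon$ of $(m\pi/9)\one$.
  For $m=2,5,8$, fix an integer $j_{m}$ with $j_{m}\omega$ within $\varepsilon$ of $(m\pi/9)\one$.
  Also fix a finite set $\mathcal{N}\subset\Z$ such that $\mathcal{N}\omega$ is $\varepsilon$-dense in $\T^{n}$.

  Given $k$, choose for each of the other six values of $m$ an integer $l_{m}\in\mathcal{N}$ with $l_{m}\omega$ within $\varepsilon$ of $k\omega+(m\pi/9)\one$.
  Since $R_{k\omega}$ is symplectic, the tuple
  \begin{equation*}
    (V_{l_{1}},V_{k+j_{2}},V_{l_{3}},\;V_{l_{4}},V_{k+j_{5}},V_{l_{6}},\;V_{l_{7}},V_{k+j_{8}},V_{l_{9}})
  \end{equation*}
  is positive at $z_{*}$, and hence everywhere.
  So, by Eq.~\eqref{eq:shift}, $DF^{k}(z)$ maps the positive triple $(V_{j_{2}},V_{j_{5}},V_{j_{8}})(z)$ into
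  \begin{equation}
    \label{eq:box}
    \bigcup_{z'\in K}[V_{l_{1}}(z'),V_{l_{3}}(z')]\times[V_{l_{4}}(z'),V_{l_{6}}(z')]\times[V_{l_{7}}(z'),V_{l_{9}}(z')].
  \end{equation}
  By Proposition~\ref{prop:Order}(iii), this is a compact set of positive triples.
  Only finitely many sets \eqref{eq:box} occur as $k$ varies, because $\mathcal{N}$ is finite.
  Proposition~\ref{prop:Order}(ii) now gives Eq.~\eqref{eq:return}.

  Applying Eq.~\eqref{eq:return} to balls, we obtain a continuous nondecreasing function $C\ge1$ with
  \begin{equation*}
    \|DF^{k}(z)\|\le C(|z|)\,C(|F^{k}z|)\quad\text{for all $k$ and $z$}.
  \end{equation*}
  Let $d_{0}$ be the distance defined by the line element $|dz|/C(|z|)$, and set
  \begin{equation*}
    d(z,z')\defeq\sup_{k\in\Z}d_{0}(F^{k}z,F^{k}z').
  \end{equation*}
  On the ball of radius $r$ we have $d_{0}(z,z')\le d(z,z')\le C(r)|z-z'|$.
  Thus $d$ is a metric that induces the usual topology, and $F$ is an isometry of $d$ that fixes $z_{*}$.
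  The theorem of van Dantzig and van der Waerden~\cite[Chapter~I, Theorem~4.7 and Corollary~4.8]{KoNo1963} states that the isometries of a connected, locally compact metric space that fix a given point form a compact group in the compact-open topology.
  So $G$ is compact.
  Finally, Eq.~\eqref{eq:bounded} is Eq.~\eqref{eq:return} for the compact invariant set $GK$.
\end{proof}

\section{Torus Action}
\label{sec:Torus}
In this section, $F$ satisfies the assumptions of Theorem~\ref{thm:Stability}.

\subsection{Interpolation between the Discrete Times}
We first show that $V_{k}(z)$ depends continuously on the angle $k\omega$.

\begin{proposition}
  \label{prop:Interpolation}
  There is a Lagrangian subspace $\cV_{t}(z)$, depending continuously on $(t,z)\in\T^{n}\times\R^{2n}$, such that $\cV_{k\omega}=V_{k}$ for all $k\in\Z$.
  It satisfies $\cV_{t}(z_{*})=R_{t}V$ and
  \begin{equation}
    \label{eq:shift2}
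    DF^{k}(z)\,\cV_{t}(z)=\cV_{t+k\omega}(F^{k}z).
  \end{equation}
\end{proposition}

\begin{proof}
  Let $\cC(t,z)$ be the set of all limits of sequences $V_{k_{m}}(z_{m})$ with $k_{m}\omega\to t$ and $z_{m}\to z$.
  The Lagrangian Grassmannian is compact, so $\cC$ has nonempty values.
  It has a closed graph and satisfies
  \begin{equation}
    \label{eq:shiftC}
    DF^{k}(z)\,\cC(t,z)=\cC(t+k\omega,F^{k}z).
  \end{equation}
  It suffices to show that each $\cC(t,z)$ is a single point.

  Fix $z$.
  Let $\Gamma$ be the set of all limits of sequences $DF^{k_{m}}(z)$ with $k_{m}\omega\to0$ and $F^{k_{m}}z\to z$.
  It is a compact set of symplectic matrices by Eq.~\eqref{eq:bounded}.
  It is closed under products, as one sees from $DF^{k+k'}(z)=DF^{k}(F^{k'}z)\,DF^{k'}(z)$ by passing to the limit first in $k'$ and then in $k$.
  A nonempty compact subsemigroup of a topological group is a subgroup, so $\Gamma$ is a group.
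  By Eq.~\eqref{eq:shiftC}, each of its elements maps $\cC(0,z)$ into itself, and therefore
  \begin{equation}
    \label{eq:onto}
    M\,\cC(0,z)=\cC(0,z)\quad\text{for all }M\in\Gamma.
  \end{equation}

  Choose integers $l^{-},l^{+}$ such that $(V_{l^{-}},V_{0},V_{l^{+}})$ is positive; it suffices to take $l^{\pm}\omega$ near $\pm(\pi/3)\one$.
  Let $P$ be the open set of those $t$ for which $(V,R_{t}V,R_{l^{+}\omega}V)$ is positive.
  By Lemma~\ref{lem:Transfer},
  \begin{equation}
    \label{eq:right}
    \cC(t,z')\subset[V_{0}(z'),V_{l^{+}}(z')]\quad\text{for all $t\in P$ and $z'\in\R^{2n}$}.
  \end{equation}
  By Proposition~\ref{prop:Order}(iv), $P$ contains $\one/m$ for all large $m$.

  The closure of $\{(k\omega,F^{k})\}$ in $\T^{n}\times G$ is a compact group that projects onto $\T^{n}$, and a continuous surjective homomorphism of compact groups is open.
  So this closure contains elements $(\one/m,g_{m})$ with $g_{m}\to\mathrm{id}$.
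  Approximating them, we find integers $k_{m}$ with $k_{m}\omega\in P$, $k_{m}\omega\to0$, and $F^{k_{m}}z\to z$.
  Let $M\in\Gamma$ be a limit point of $DF^{k_{m}}(z)$.
  Then Eqs.~\eqref{eq:shiftC}--\eqref{eq:right} give
  \begin{equation*}
    \cC(0,z)=M\,\cC(0,z)\subset[V_{0}(z),V_{l^{+}}(z)].
  \end{equation*}
  The same argument with $-\one/m$ gives $\cC(0,z)\subset[V_{l^{-}}(z),V_{0}(z)]$.
  Hence $\cC(0,z)=\{V_{0}(z)\}$ by Proposition~\ref{prop:Order}(iii), and this holds for every $z$.

  For general $t$, use Theorem~\ref{thm:Stability} to choose $k_{m}$ with $k_{m}\omega\to-t$, $F^{k_{m}}z\to z'$, and $DF^{k_{m}}(z)\to M$.
  Then $M$ is invertible and maps $\cC(t,z)$ into the one-point set $\cC(0,z')$.
\end{proof}

The interpolated subspaces need not be transversal to one another, but their relative positions are still those at the equilibrium.

\begin{lemma}
  \label{lem:Incidence}
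  Suppose that $R_{l\omega}V$ is transversal to $R_{t}V$ and $R_{t'}V$.
  Then, for every $z$, the subspaces $\cV_{t}(z)$ and $\cV_{t'}(z)$ lie in the chart of $V_{l}(z)$, and the inertia of $\cV_{t}(z)-\cV_{t'}(z)$ does not depend on $z$.
  Consequently, for all $t,t'\in\T^{n}$,
  \begin{equation}
    \label{eq:incidence}
    \dim\bigl(\cV_{t}(z)\cap\cV_{t'}(z)\bigr)=\dim(R_{t}V\cap R_{t'}V).
  \end{equation}
\end{lemma}

\begin{proof}
  All inequalities refer to the chart of $V_{l}$.
  By Proposition~\ref{prop:Order}(iv), there are integers $a,a',a''$, with $a\omega$ as close to $t$ as we like, such that $V_{a}<V_{a'}<\cV_{t}<V_{a''}$ at $z_{*}$.
  We may replace $\cV_{t}$ here by any $V_{k}$ with $k\omega$ close enough to $t$, and the resulting inequalities hold everywhere by Lemma~\ref{lem:Transfer}.
  Letting $k\omega\to t$, we see that $\cV_{t}(z)$ lies in the chart and that $V_{a}(z)<\cV_{t}(z)$ for every $z$.
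  Similarly, there are integers $b$, with $b\omega$ as close to $t'$ as we like, such that $\cV_{t'}(z)<V_{b}(z)$ for every $z$.

  Thus $V_{a}-V_{b}$ tends to $\cV_{t}-\cV_{t'}$ strictly from below.
  At any given point, $V_{a}-V_{b}$ is therefore eventually nonsingular, and its number of negative eigenvalues equals the number of nonpositive eigenvalues of $\cV_{t}-\cV_{t'}$.
  By Lemma~\ref{lem:Transfer}, the latter number is the same at $z$ and at $z_{*}$.
  Exchanging $t$ and $t'$ gives the same for the nonnegative eigenvalues, and these two numbers determine the inertia.

  Finally, for any $t$ and $t'$, the subspace $e^{\mathrm{i}s}V$ is transversal to $R_{t}V$ and $R_{t'}V$ for all but finitely many $s\in[0,\pi]$.
  So a suitable $l$ exists by density, and Eq.~\eqref{eq:incidence} follows.
\end{proof}

\begin{lemma}
  \label{lem:Finite}
  If the equilibrium is simple, then for each $z$ only finitely many linear symplectic maps preserve every $\cV_{t}(z)$, $t\in\T^{n}$.
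\end{lemma}

\begin{proof}
  These maps form a closed group that fixes a positive triple, hence a compact Lie group.
  Suppose that its Lie algebra contains some $X\neq0$.
  Then $X$ is semisimple with imaginary eigenvalues, and $\R^{2n}$ is the symplectic direct sum of $\ker X$ and $E\defeq\operatorname{im}X$.
  Each $\cV_{t}(z)$ splits accordingly, and $W_{t}\defeq\cV_{t}(z)\cap E$ is a Lagrangian subspace of $E$ that depends continuously on $t$.

  Take $t$ as in Eq.~\eqref{eq:simple}.
  The subspace $W_{t+s\one}\cap W_{0}$ is invariant under $X$, which has no real eigenvalue on $E$, and so its dimension is even.
  By Eq.~\eqref{eq:incidence}, this dimension is at most one.
  Hence the whole loop $s\mapsto W_{t+s\one}$, $0\le s\le2\pi$, lies in the chart of $W_{0}$.

  Now, $R_{t+s\one}V$ is transversal to $V$ except at finitely many values of $s$.
  Between these values, $s\mapsto\cV_{t+s\one}(z)$ is strictly increasing in the chart of $V_{0}$, by Proposition~\ref{prop:Order}(iv) and Lemma~\ref{lem:Incidence}.
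  The same is then true of its diagonal block $W_{t+s\one}$.
  By continuity this block is strictly increasing along the entire loop, which is impossible.
\end{proof}

\subsection{The Closure of the Iterates}

\begin{theorem}[Torus Action]
  \label{thm:Torus}
  Let $F$ be a symplectic diffeomorphism of $\R^{2n}$ that satisfies \eqref{eq:J} and has a simple nonresonant elliptic equilibrium $z_{*}$.
  Then there is an effective action $t\mapsto\varphi_{t}$ of $\T^{n}$ by $C^{1}$ symplectic diffeomorphisms that fix $z_{*}$, continuous in the $C^{1}$ topology on compact sets, such that
  \begin{equation}
    \label{eq:torus}
    F=\varphi_{\omega},
    \qquad
    D\varphi_{t}(z_{*})=R_{t},
    \qquad
    D\varphi_{t}(z)\,\cV_{t'}(z)=\cV_{t+t'}(\varphi_{t}z).
  \end{equation}
\end{theorem}

\begin{proof}
  We claim that the maps $DF^{k}$, $k\in\Z$, are equicontinuous at each point $z$.
  Otherwise, there are $\varepsilon>0$, integers $k_{m}$, and points $z_{m}\to z$ with $\|DF^{k_{m}}(z_{m})-DF^{k_{m}}(z)\|\ge\varepsilon$.
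  By Theorem~\ref{thm:Stability}, we may assume that $k_{m}\omega\to t$, $F^{k_{m}}\to g\in G$, and $DF^{k_{m}}(z)\to M_{0}$.
  For each $\delta\in(0,\varepsilon)$, choose a point on the segment from $z$ to $z_{m}$ at which $DF^{k_{m}}$ is at distance exactly $\delta$ from $DF^{k_{m}}(z)$.
  A limit point $M_{\delta}$ of these derivatives satisfies $\|M_{\delta}-M_{0}\|=\delta$.
  By Proposition~\ref{prop:Interpolation}, both $M_{0}$ and $M_{\delta}$ map $\cV_{t'}(z)$ to $\cV_{t+t'}(gz)$ for every $t'$.
  So the infinitely many maps $M_{0}^{-1}M_{\delta}$ contradict Lemma~\ref{lem:Finite}.

  By the Arzel\`a--Ascoli theorem, $G$ consists of $C^{1}$ symplectic diffeomorphisms and is compact in the $C^{1}$ topology.
  Hence $g\mapsto Dg(z_{*})$ is a continuous homomorphism of $G$ onto $\{R_{t}\}\cong\T^{n}$.
  We show by Bochner's averaging~\cite{Bo1945} that its kernel $G_{0}$ is trivial.
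  The set
  \begin{equation*}
    Z\defeq\{z \mid gz=z\text{ and }Dg(z)=I\text{ for all }g\in G_{0}\}
  \end{equation*}
  is closed and contains $z_{*}$.
  The Haar average $\Phi(z)\defeq\int_{G_{0}}gz\,dg$ is of class $C^{1}$, satisfies $\Phi\circ g=\Phi$ for $g\in G_{0}$, and has derivative $I$ on $Z$.
  It is therefore injective near each point of $Z$, and so all $g\in G_{0}$ are the identity on a common neighborhood of that point.
  Thus $Z$ is open, and $Z=\R^{2n}$.

  Define $\varphi_{t}$ to be the element of $G$ with $D\varphi_{t}(z_{*})=R_{t}$.
  The last identity in Eq.~\eqref{eq:torus} is the limit of Eq.~\eqref{eq:shift2}.
\end{proof}

\begin{remark}
  \label{rem:Refocus}
  Eq.~\eqref{eq:incidence} gives $\cV_{\pi\one}(z)=V$ for all $z$, so $\varphi_{\pi\one}$ maps fibers of $T^{*}Q$ to fibers.
  This is the exact refocusing mentioned in the introduction.
\end{remark}

\section{Separation of Variables}
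\label{sec:Separation}
\subsection{One Degree of Freedom}

\begin{proposition}
  \label{prop:Rotation}
  Let $F$ be a symplectic diffeomorphism of $\R^{2}$ that satisfies \eqref{eq:J} and has a nonresonant elliptic equilibrium.
  Then $F$ is topologically conjugate to the rotation of the plane by $\omega$.
\end{proposition}

\begin{proof}
  Theorem~\ref{thm:Torus} applies by Proposition~\ref{prop:Equilibria}.
  Define a continuous map $\Psi:\C\to\R^{2}$ by $\Psi(re^{\mathrm{i}t})\defeq\varphi_{t}(q_{*},p_{*}+r)$ for $r\ge0$.
  Then $\Psi(e^{\mathrm{i}\omega}\zeta)=F(\Psi(\zeta))$.

  Let $\ell$ be the fiber through $z_{*}$.
  If $t\notin\pi\Z$, then $\cV_{t}$ is transversal to $V$, so $\pi_{Q}\circ\varphi_{t}$ is strictly monotone on $\ell$, and $\varphi_{t}(\ell)\cap\ell=\{z_{*}\}$.
  The map $\varphi_{\pi}$ preserves $\ell$ and exchanges its two halves, since $D\varphi_{\pi}(z_{*})=-I$.
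  Hence $\Psi$ is injective.
  It is proper because $G$ is compact.
  So its image is closed, and also open by invariance of domain.
  Thus $\Psi$ is a homeomorphism.
\end{proof}

When $n=1$ and Jacobi's solution is global, we do not need to assume an equilibrium.

\begin{theorem}
  \label{thm:Trichotomy}
  Let $\Ld$ be a hyperregular discrete Lagrangian on $\R$ with a global Jacobi solution.
  Then exactly one of the following holds:
  \begin{enumerate}
  \item every orbit segment is a nondegenerate local minimum of the action sum with fixed endpoints;
  \item every orbit segment is a nondegenerate local maximum of it;
  \item $F$ has a nonresonant elliptic equilibrium and is topologically conjugate to an irrational rotation of the plane.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Replacing $\Ld$ by $-\Ld$ if necessary, assume that $D_{1}D_{2}\Ld<0$.
  Each function $b_{k}\defeq\partial q_{k}/\partial p_{0}$ has a constant sign, and $b_{1}>0$.
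  The Hessian of the action sum with respect to $q_{1},\dots,q_{k-1}$ is tridiagonal.
  Comparing the recurrence for its determinant with the linearized discrete Euler--Lagrange equation shows that this determinant is
  \begin{equation*}
    b_{k}\prod_{j=0}^{k-1}\bigl(-D_{1}D_{2}\Ld(q_{j},q_{j+1})\bigr).
  \end{equation*}
  By Sylvester's criterion, (i) holds if and only if all $b_{k}>0$, and (ii) holds if and only if all $(-1)^{k-1}b_{k}>0$.

  Suppose that (i) fails, and let $k\ge2$ be the least index with $b_{k}<0$.
  Write $q_{1}=\phi(q_{0},q_{k})$.
  Varying $p_{0}$ with $q_{0}$ fixed, and then $p_{k}$ with $q_{k}$ fixed, gives
  \begin{equation*}
    D_{2}\phi=\frac{b_{1}(z_{0})}{b_{k}(z_{0})}<0,
    \qquad
    D_{1}\phi=\frac{b_{k-1}(z_{1})}{b_{k}(z_{0})}<0.
  \end{equation*}
  Every orbit satisfies $q_{j+1}=\phi(q_{j},q_{j+k})$, so an eventually monotone sequence $q_{j}$ is eventually constant.
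  Hence the sequence has both a weak local maximum and a weak local minimum.
  At a local maximum $q_{j}=x$, the inequality $D_{1}D_{2}\Ld<0$ gives
  \begin{equation*}
    D_{2}\Ld(x,x)+D_{1}\Ld(x,x)\le D_{2}\Ld(q_{j-1},x)+D_{1}\Ld(x,q_{j+1})=0.
  \end{equation*}
  At a local minimum, the inequality is reversed.
  So the left-hand side vanishes for some $x$, and there is an equilibrium.

  Let $A$ be the linearization there.
  At the equilibrium, $b_{j+1}=(\operatorname{tr}A)\,b_{j}-b_{j-1}$ and $b_{0}=0$.
  If $\operatorname{tr}A\ge2$, then all $b_{j}$ with $j\ge1$ are positive, which we have excluded.
  If $\operatorname{tr}A\le-2$, then their signs alternate, and (ii) holds.
  Otherwise $b_{j}=b_{1}\sin j\omega/\sin\omega$ with $2\cos\omega=\operatorname{tr}A$, and \eqref{eq:J} forces $\omega/\pi$ to be irrational.
  These signs are neither constant nor alternating, and (iii) holds by Proposition~\ref{prop:Rotation}.
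\end{proof}

\begin{example}[Nonlinear oscillators with global Jacobi solutions]
  \label{ex:Nonlinear}
  Let $R_{t}$ be the counterclockwise rotation of the $(q,p)$-plane.
  Let $\Phi$ be a symplectic diffeomorphism that is supported in a fixed disk about the origin, is $C^{2}$-close to the identity, and satisfies $\Phi(-z)=-\Phi(z)$.
  Put $\varphi_{t}\defeq\Phi\circ R_{t}\circ\Phi^{-1}$ and $b(t,z)\defeq\partial(\pi_{Q}\circ\varphi_{t})/\partial p$.
  Then $b$ and $\partial b/\partial t$ are uniformly close to $-\sin t$ and $-\cos t$.
  Since $\varphi_{0}=\mathrm{id}$ and $\varphi_{\pi}=-\mathrm{id}$, it follows that $b$ vanishes exactly for $t\in\pi\Z$.
  Also, $\varphi_{t}=R_{t}$ outside the disk.
  Hence, if $\omega/\pi$ is irrational, $F\defeq\varphi_{\omega}$ is generated by a hyperregular discrete Lagrangian with a global Jacobi solution.

  Such a system need not become linear under a change of the coordinate $q$ and the addition of a null Lagrangian $w(q')-w(q)$.
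  Indeed, these operations are affine on the fibers, and the chords that the invariant ellipses of a linear system cut from a fiber have a common midpoint.
  The latter property fails on the fiber $q=1$ if $\Phi$ is supported near $\pm(1,1)$ and moves $(1,1)$ vertically.
\end{example}

\subsection{Nonlinear Normal Modes}
For $n\ge2$, the incidence relations \eqref{eq:incidence} force the splitting into normal planes to extend to the whole phase space.

\begin{lemma}
  \label{lem:Modes}
  Suppose that $F$ satisfies \eqref{eq:J} and has a non-gyroscopic nonresonant elliptic equilibrium.
  Then, at each $z$, there are a symplectic splitting $\R^{2n}=E_{1}(z)\oplus\dots\oplus E_{n}(z)$ into planes and lines $\ell_{i}(s,z)\subset E_{i}(z)$, distinct for distinct $s\in\R/\pi\Z$, such that
  \begin{equation*}
    \cV_{t}(z)=\ell_{1}(t_{1},z)\oplus\dots\oplus\ell_{n}(t_{n},z),
    \qquad
    DF(z)\,E_{i}(z)=E_{i}(Fz).
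  \end{equation*}
\end{lemma}

\begin{proof}
  We may assume that $n\ge2$, and we omit $z$.
  By Eqs.~\eqref{eq:count} and \eqref{eq:incidence}, we may read the entries of $t$ modulo $\pi$, and $\dim(\cV_{t}\cap\cV_{t'})$ is the number of entries in which $t$ and $t'$ agree.
  We use the following fact:
  \begin{itemize}
  \item[$(*)$] If Lagrangian subspaces $L'$ and $L''$ meet in dimension $n-1$, then lines $\lambda'\subset L'$ and $\lambda''\subset L''$ that do not lie in $L'\cap L''$ are not symplectically orthogonal.
  \end{itemize}
  Indeed, $L'+L''$ would otherwise be isotropic of dimension $n+1$.

  Fix $i$, and call $t'$ a partner of $t$ if the two agree in the $i$-th entry only.
  Let $t'$ and $t''$ be partners of $t$ that differ in exactly one entry, and consider the lines $\lambda'=\cV_{t}\cap\cV_{t'}$ and $\lambda''=\cV_{t}\cap\cV_{t''}$.
  If they were distinct, neither would lie in $\cV_{t'}\cap\cV_{t''}$.
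  This contradicts $(*)$, since both lie in $\cV_{t}$.
  Changing one entry at a time, we see that the line $\cV_{t}\cap\cV_{t'}$ is the same for all partners $t'$ of $t$.
  Any two elements with the same $i$-th entry have a common partner, and so this line depends only on $t_{i}$.
  Call it $\ell_{i}(t_{i})$, and let $E_{i}$ be the span of all $\ell_{i}(s)$.

  For $i\neq j$, the lines $\ell_{i}(s)$ and $\ell_{j}(s')$ lie in a common $\cV_{t}$, so $E_{i}$ and $E_{j}$ are symplectically orthogonal.
  If $t_{i}\neq s$, then $\ell_{i}(s)\not\subset\cV_{t}$, because $\ell_{i}(s)$ lies in some $\cV_{t'}$ transversal to $\cV_{t}$.
  Applying $(*)$ to two parameters that differ in the $i$-th entry only, we find that $\ell_{i}(s)$ and $\ell_{i}(s')$ span a symplectic plane whenever $s\neq s'$.
  So the $n$ mutually orthogonal subspaces $E_{i}$ each contain a symplectic plane, and a dimension count shows that they are planes.
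  The formula for $\cV_{t}$ follows, and the invariance is a consequence of Eq.~\eqref{eq:shift2}.
\end{proof}

\subsection{The Separation Theorem}

\begin{theorem}[Separation of Variables]
  \label{thm:Separation}
  Let $\Ld$ be a hyperregular discrete Lagrangian on $\R^{n}$ whose map $F$ satisfies \eqref{eq:J} and has a non-gyroscopic nonresonant elliptic equilibrium.
  Then there are smooth global coordinates $x:Q\to\R^{n}$ in which
  \begin{equation}
    \label{eq:separated}
    \Ld(x,x')=\sum_{i=1}^{n}L_{i}(x_{i},x'_{i})+w(x')-w(x),
  \end{equation}
  where $w$ is smooth and each $L_{i}$ is a hyperregular discrete Lagrangian on $\R$ whose map is topologically conjugate to the rotation by $\omega_{i}$.
  In particular, $F$ is topologically conjugate to $DF(z_{*})$ on all of $\R^{2n}$.
\end{theorem}

\begin{proof}
  By Proposition~\ref{prop:Rotation}, we may assume that $n\ge2$.
  Since $E_{i}(z)\cap V=\ell_{i}(0,z)$, the projections $\xi_{i}(z)\defeq\pi_{Q}E_{i}(z)$ are $n$ independent lines.
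  Regarding vertical vectors as covectors on $Q$, we see from the orthogonality of the $E_{i}$ that the annihilator of $\xi_{i}(z)$ is
  \begin{equation*}
    W_{i}(z)\defeq\bigoplus_{j\neq i}\ell_{j}(0,z).
  \end{equation*}

  Let us first show that $\xi_{i}(q,p)$ does not depend on $p$.
  Let $t$ have $i$-th entry $\pi/2$ and all other entries zero, and let $\varphi_{t}$ be as in Theorem~\ref{thm:Torus}.
  The images of the fibers under $\varphi_{t}$ partition $\R^{2n}$ into closed $C^{1}$ submanifolds $\Lambda$ with tangent spaces $\cV_{t}=W_{i}\oplus\ell_{i}(\pi/2)$.
  The differential of $\pi_{Q}|_{\Lambda}$ has kernel $W_{i}$ and image $\xi_{i}$, so its rank is one everywhere.
  By the constant rank theorem, each component $N$ of $\Lambda\cap T_{q}^{*}Q$ is a closed $C^{1}$ hypersurface of $T_{q}^{*}Q$, and the image $\xi_{i}$ is constant along $N$.
  Then the tangent space $W_{i}$ of $N$ is constant as well, and so $N$ is an affine hyperplane.
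  These hyperplanes partition $T_{q}^{*}Q$ and must be parallel.
  Hence $\xi_{i}=\xi_{i}(q)$.

  Next, vary $(q_{0},p_{0})$ in the vertical direction $\ell_{j}(0)$.
  Then $\delta p_{0}$ annihilates $\xi_{i}(q_{0})$ for $i\neq j$.
  Also, $\delta q_{1}$ spans $\xi_{j}(q_{1})$, by \eqref{eq:J} and the invariance of $E_{j}$.
  Differentiating $p_{0}=-D_{1}\Ld(q_{0},q_{1})$, we obtain
  \begin{equation}
    \label{eq:diagonal}
    D_{1}D_{2}\Ld(q,q')\bigl(\xi_{i}(q),\xi_{j}(q')\bigr)=0
    \quad\text{for all $q,q'\in Q$ and $i\neq j$}.
  \end{equation}
  Choose vectors $e_{j}$ spanning $\xi_{j}(q_{*})$, and define
  \begin{equation}
    \label{eq:coordinates}
    x_{j}(q)\defeq D_{2}\Ld(q,q_{*})\cdot e_{j}.
  \end{equation}
  By hyperregularity, $x$ is a smooth diffeomorphism of $Q$ onto $\R^{n}$.
  By Eq.~\eqref{eq:diagonal}, $dx_{j}$ annihilates $\xi_{i}$ for $i\neq j$, so $\xi_{i}$ is spanned by $\partial/\partial x_{i}$.

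  In these coordinates, Eq.~\eqref{eq:diagonal} reads $\partial^{2}\Ld/\partial x_{i}\partial x'_{j}=0$ for $i\neq j$.
  It follows that $\partial^{2}\Ld/\partial x_{i}\partial x'_{i}$ depends only on $(x_{i},x'_{i})$.
  Integrating, we can write
  \begin{equation*}
    \Ld(x,x')=\sum_{i=1}^{n}K_{i}(x_{i},x'_{i})+u(x)+w(x')-w(x)
  \end{equation*}
  with smooth functions $K_{i}$, $u$, and $w$.
  The $j$-th discrete Euler--Lagrange equation for three consecutive points $x^{-},x,x^{+}$ is
  \begin{equation*}
    D_{2}K_{j}(x^{-}_{j},x_{j})+D_{1}K_{j}(x_{j},x^{+}_{j})+\frac{\partial u}{\partial x_{j}}(x)=0.
  \end{equation*}
  For $i\neq j$, vary the orbit in a direction in $E_{i}$ with $\delta x=\partial/\partial x_{i}$.
  Then $\delta x^{-}_{j}=\delta x_{j}=\delta x^{+}_{j}=0$, and so $\partial^{2}u/\partial x_{i}\partial x_{j}=0$.
  Thus $u$ is a sum of functions of one variable, and absorbing them into the $K_{i}$ gives Eq.~\eqref{eq:separated}.

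  Removing the null Lagrangian only translates the momenta by $dw$.
  So $F$ is conjugate, by a fiber-preserving symplectic diffeomorphism, to the product of the maps of the $L_{i}$.
  Hyperregularity and \eqref{eq:J} pass to the factors, and the $i$-th factor has an elliptic equilibrium with frequency $\omega_{i}$.
  Proposition~\ref{prop:Rotation} completes the proof.
\end{proof}

\begin{remark}
  Conversely, a discrete Lagrangian of the form \eqref{eq:separated} has a global Jacobi solution if each $L_{i}$ does.
  So Example~\ref{ex:Nonlinear} yields nonlinear examples for every $n$ and every nonresonant $\omega$.
\end{remark}

\section{Application to the St\"ormer--Verlet Method}
\label{sec:Verlet}
For a potential $U:\R^{n}\to\R$ and a time step $h>0$, the St\"ormer--Verlet method is generated by the hyperregular discrete Lagrangian
\begin{equation}
  \label{eq:Verlet}
  \Ld(q,q')=\frac{|q'-q|^{2}}{2h}-\frac{h}{2}\bigl[U(q)+U(q')\bigr].
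\end{equation}
Its discrete Euler--Lagrange equation is
\begin{equation}
  \label{eq:Newton}
  q_{j+1}-2q_{j}+q_{j-1}=-h^{2}\nabla U(q_{j}).
\end{equation}
The equilibria correspond to the critical points of $U$, and the frequencies are given by $2-2\cos\omega_{i}=h^{2}\lambda_{i}$, where the $\lambda_{i}$ are the eigenvalues of the Hessian of $U$.

\begin{theorem}
  \label{thm:Verlet}
  Suppose that $U$ is real-analytic and that the system \eqref{eq:Verlet} has a nonresonant elliptic equilibrium.
  Then the following are equivalent:
  \begin{enumerate}
  \item Jacobi's solution is global;
  \item condition \eqref{eq:J} holds;
  \item $U$ is a quadratic polynomial.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Clearly (i) implies (ii).
  If (iii) holds, then in normal coordinates $\partial q_{k}/\partial p_{0}$ is the constant diagonal matrix with entries $h\sin k\omega_{i}/\sin\omega_{i}\neq0$, and (i) follows.

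  Assume (ii).
  Since $\Ld$ is symmetric, Theorem~\ref{thm:Separation} applies.
  Here $D_{1}D_{2}\Ld=-I/h$, so the coordinates \eqref{eq:coordinates} are affine, and their directions are orthogonal by Eq.~\eqref{eq:diagonal}.
  Setting $x'=x$ in Eq.~\eqref{eq:separated} shows that $U$ is a sum of functions of the individual coordinates.
  We may therefore assume that $n=1$, $q_{*}=0$, and $U(0)=0$.

  We first show that $U$ is even.
  By Remark~\ref{rem:Refocus}, $\pi_{Q}\circ\varphi_{\pi}=\iota\circ\pi_{Q}$ for a $C^{1}$ function $\iota$ with $\iota(0)=0$ and $\iota'(0)=-1$.
  Since $\varphi_{\pi}$ commutes with $F$, it acts in the coordinates $(q_{0},q_{1})$ as $\iota\times\iota$.
  The symplectic form is a constant multiple of $dq_{0}\wedge dq_{1}$, so $\iota'(q_{0})\,\iota'(q_{1})=1$ for all $q_{0}$ and $q_{1}$.
  Hence $\iota(q)=-q$.
  Thus $\{-q_{j}\}$ solves Eq.~\eqref{eq:Newton} whenever $\{q_{j}\}$ does, and $U'$ is odd.

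  Next, regard the action sum as a function $\mathcal{A}_{k}(z)$ of the initial point.
  It vanishes at the equilibrium, and $d\mathcal{A}_{k}=p_{k}\,dq_{k}-p_{0}\,dq_{0}$ is bounded on compact sets, uniformly in $k$, by Theorem~\ref{thm:Stability}.
  So $\mathcal{A}_{k}(z)$ is bounded in $k$ for each $z$.
  On the other hand, the orbit is bounded, and summation by parts with Eq.~\eqref{eq:Newton} gives the virial identity
  \begin{equation*}
    \mathcal{A}_{k}(z)=\frac{h}{2}\sum_{j=0}^{k-1}\gamma(q_{j})+O(1),
    \qquad
    \gamma(q)\defeq q\,U'(q)-2U(q).
  \end{equation*}
  The function $\gamma$ is even and analytic, and $\gamma(0)=0$.
  If it does not vanish identically, then it has a strict constant sign for $0<|q|<\delta$, for some $\delta>0$.
  By Theorem~\ref{thm:Stability}, there is an orbit with $q_{0}\neq0$ that stays in $|q|<\delta$ and returns arbitrarily close to its initial point infinitely often.
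  Along this orbit the sum diverges, a contradiction.
  So $qU'=2U$, and $U$ is a multiple of $q^{2}$.
\end{proof}

\begin{remark}
  Analyticity enters only in the last step.
  If $U$ is merely smooth, the same proof shows that (ii) forces $U$ to agree with a quadratic polynomial to infinite order at the equilibrium.
\end{remark}

\section{Relation to Other Complete Solutions}
\label{sec:Complete}
The derivation of Elnatanov and Schiff, as presented in \cite[Theorem~3.1]{OhBlLe2011}, starts from generating functions $S^{k}:\R^{n}\times\R^{n}\to\R$ of coordinate changes that trivialize the dynamics.
When these coordinate changes are global and exist for all $k$, we arrive at the following notion.

\begin{definition}
  A {\em global complete solution} for a symplectic diffeomorphism $F$ is a sequence of smooth functions $S^{k}(\alpha,q)$ on $\R^{n}\times\R^{n}$, $k\ge0$, such that
  \begin{enumerate}
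  \item $\alpha\mapsto D_{2}S^{k}(\alpha,q)$ is a diffeomorphism of $\R^{n}$ for all $k$ and $q$;
  \item $F$ maps the graph of $D_{2}S^{k}(\alpha,\cdot)$ onto that of $D_{2}S^{k+1}(\alpha,\cdot)$ for all $k$ and $\alpha$.
  \end{enumerate}
\end{definition}

Property (ii) is the geometric form of the discrete Hamilton--Jacobi equation~\cite[Theorem~4.1]{OhBlLe2011}.
For each $k$, the graphs foliate $\R^{2n}$.
We write $H_{k}(z)$ for the tangent space of the leaf through $z$.

\begin{proposition}
  \label{prop:Complete}
  Suppose that $F$ has a global complete solution and a nonresonant elliptic equilibrium at which both $V$ and $H_{0}(z_{*})$ are split.
  Then $F$ satisfies \eqref{eq:J}.
\end{proposition}

\begin{proof}
  Each $H_{k}$ is transversal to $V_{0}$, so $H_{j}$ is transversal to $V_{l}$ whenever $j\ge l\ge0$.
  Fix $l\ge1$, and let $\theta_{i}\in(0,\pi)$ be congruent to $l\omega_{i}$ modulo $\pi$.
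  Since both subspaces are split, $H_{0}(z_{*})=R_{\tau}V$ for some $\tau$.
  Choose $j,j'\ge l$ such that, modulo $\pi$, we have $\tau_{i}+j\omega_{i}\in(0,\theta_{i})$ and $\tau_{i}+j'\omega_{i}\in(\theta_{i},\pi)$ for all $i$.
  Then $(V_{0},H_{j},V_{l},H_{j'})$ is positive at $z_{*}$.

  The set of points at which this quadruple is positive is open.
  At a limit point of this set, $V_{0}$ and $V_{l}$ lie in the chart of $H_{j'}$.
  Hence so does $H_{j}$, and $V_{0}\le H_{j}\le V_{l}$.
  Both inequalities are strict by transversality, so the set is also closed.
  Thus the quadruple is positive everywhere, and $V_{l}$ is transversal to $V_{0}$.
\end{proof}

\begin{remark}
  Suppose that $\Ld$ is hyperregular and symmetric, with a nonresonant elliptic equilibrium.
  The proof of Proposition~\ref{prop:Equilibria} shows that the horizontal subspace is split.
  So the conclusion of Theorem~\ref{thm:Separation} also holds if the linear initial data $S^{0}(\alpha,q)=\alpha\cdot q$ extend to a global complete solution.
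  In that case, $-S^{k}$ is a left discrete Hamiltonian of $F^{k}$.
\end{remark}

With one degree of freedom and bounded orbits, we can treat all complete solutions.

\begin{theorem}
  \label{thm:Complete}
  Let $F$ be a symplectic diffeomorphism of $\R^{2}$ all of whose orbits are bounded.
  If $F$ has a global complete solution, then either $F$ has finite order, or it is topologically conjugate to an irrational rotation.
\end{theorem}

\begin{proof}
  By Brouwer's plane translation theorem~\cite{Fr1992}, an orientation-preserving homeomorphism of the plane with a bounded orbit has a fixed point.
  Let $z_{*}$ be a fixed point of $F$.
  If it is nonresonant elliptic, then Propositions~\ref{prop:Complete} and \ref{prop:Rotation} apply, since every line is split.

  Otherwise, some power $T=F^{l}$, $l\ge1$, has positive real eigenvalues at $z_{*}$.
  We show that $T=\mathrm{id}$.
  For $j\ge0$, the derivative of $\pi_{Q}\circ T^{j}$ with respect to $q$ along the leaves of $S^{0}$ vanishes nowhere, so it has a constant sign.
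  At $z_{*}$ it has the form $c_{1}\lambda^{j}+c_{2}\lambda^{-j}$ with $\lambda>0$, or $c_{1}+c_{2}j$, and so the sign is eventually independent of $j$.
  Discarding finitely many $S^{k}$ and renumbering, we may assume that $\pi_{Q}\circ T^{j}$ increases along the leaves of $S^{0}$ for all $j\ge0$.

  Let $a(z)$ be the label $\alpha$ of the leaf of $S^{0}$ through $z$.
  We may assume that $\partial a/\partial p>0$, and we use $(q,a)$ as coordinates.
  Since $T$ preserves orientation, $a\circ T^{-j}$ is an increasing diffeomorphism from each fiber onto $\R$.
  The compact invariant sets $\{z \mid |F^{k}z|\le r\text{ for all }k\}$ exhaust the plane.
  So, by the theorems of Poincar\'e and Fubini, almost every fiber contains a dense set of points that are recurrent for $T^{-1}$.
  Let $\ell=\{q=c\}$ be such a fiber.

  First, every $y\in\ell\cap T^{-1}\ell$ is fixed by $T$.
  Otherwise, say $a(Ty)>a(y)$; the other case is symmetric.
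  Then $a(T^{-j}y)$ is strictly decreasing in $j\ge0$.
  Every $z\in\ell$ strictly between $y$ and $Ty$ satisfies
  \begin{equation*}
    a(T^{-j}z)<a(T^{1-j}y)\le a(y)<a(z)\quad\text{for all }j\ge1.
  \end{equation*}
  So none of these points is recurrent, a contradiction.

  Second, suppose that $\ell\setminus T^{-1}\ell$ has a component $\sigma$.
  Its finite endpoints are fixed by $T$, so each $T^{-j}\sigma$ is a graph $q=\beta_{j}(a)$ over the same open interval $a(\sigma)$.
  Here $\beta_{0}=c$, and we may assume that $\beta_{1}<c$, the other case again being symmetric.
  The function $\pi_{Q}\circ T^{j}$ equals $c$ on $T^{-j}\sigma$, is less than $c$ on $T^{-j-1}\sigma$, and increases along the leaves.
  Hence $\beta_{j+1}<\beta_{j}$, and so $\beta_{j}\le\beta_{1}<c$ for all $j\ge1$.
  Then no point of $\sigma$ is recurrent, which is again a contradiction.

  Thus $T$ fixes almost every fiber pointwise, and $T=\mathrm{id}$ by continuity.
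\end{proof}

\section{Conclusion and Future Work}
We asked when Jacobi's solution of the discrete Hamilton--Jacobi equation can step over all of its caustics.
If there is a nonresonant elliptic equilibrium, this forces all motions to be stable and almost periodic.
If the equilibrium is also non-gyroscopic, then the variables separate.
This is a converse to the classical use of Hamilton--Jacobi theory, in which one assumes separability in order to find a complete solution.

The following questions remain open:
\begin{itemize}
\item {\em Gyroscopic systems}:
  For equilibria that are not simple, we have proved only Theorem~\ref{thm:Stability}.
  For simple gyroscopic equilibria we have the torus action, but no normal form like Eq.~\eqref{eq:separated}.
  \smallskip
\item {\em Regularity}:
  The maps $\varphi_{t}$ are shown to be $C^{1}$, and the conjugacy to be continuous.
  We do not know their optimal regularity, or how it depends on the arithmetic of $\omega$.
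  \smallskip
\item {\em Smooth potentials}:
  We do not know whether Theorem~\ref{thm:Verlet} holds without analyticity.
  \smallskip
\item {\em Other equilibria}:
  An analogue of Theorem~\ref{thm:Trichotomy} for $n\ge2$ would have to cover resonant equilibria, as well as products of oscillating and minimizing systems.
\end{itemize}

\appendix

\section{Positive Tuples of Lagrangian Subspaces}
\label{asec:Order}
The facts below are standard; see \cite{LiVe1980,BuIoLaWi2005}.
We include short proofs to fix the conventions.

Let $N$ be a Lagrangian subspace of a symplectic vector space of dimension $2n$.
Choose linear coordinates $(x,y)$ in which the symplectic form is $\sum dx_{i}\wedge dy_{i}$ and $N=\{x=0\}$.
The Lagrangian subspaces transversal to $N$ are the graphs $y=Bx$ of symmetric matrices $B$.
We call this identification the {\em chart of $N$}.
Another choice of coordinates replaces $B$ by $C^{T}BC+D$, with $C$ invertible and $D$ symmetric.
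So the inertia of a difference $L'-L$ in this chart is well defined, and its nullity is $\dim(L\cap L')$.
We write $L<L'$ if the difference is positive definite, and $L\le L'$ if it is positive semidefinite.

\begin{definition}
  A tuple $(L_{1},\dots,L_{m})$ of Lagrangian subspaces, $m\ge3$, is {\em positive} if $L_{1},\dots,L_{m-1}$ lie in the chart of $L_{m}$ and satisfy $L_{1}<\dots<L_{m-1}$ there.
  For transversal $L$ and $L'$, the {\em interval} $[L,L']$ is the closure of the set of those $L''$ for which $(L,L'',L')$ is positive.
\end{definition}

\begin{proposition}
  \label{prop:Order}
  \hfill
  \begin{enumerate}
  \item Positivity is an open condition.
    It is preserved by linear symplectic maps, cyclic permutations, and deletion of entries.
  \item Given two compact sets of positive triples, the linear symplectic maps that send a member of the first to a member of the second form a bounded set.
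  \item If $(L,L',N)$ is positive, then $[L,L']=\{L'' \mid L\le L''\le L'\}$ in the chart of $N$.
    In particular, intervals depend continuously on their endpoints.
    If $(L_{1},\dots,L_{6})$ is positive, then so is every triple in $[L_{1},L_{2}]\times[L_{3},L_{4}]\times[L_{5},L_{6}]$.
    If $(L_{1},L_{2},L_{3})$ is positive, then $[L_{1},L_{2}]\cap[L_{2},L_{3}]=\{L_{2}\}$.
  \item In $\C^{n}$, the curve $s\mapsto e^{\mathrm{i}s}L$ has a positive definite derivative in every chart that contains it.
    It is transversal to a given Lagrangian subspace for all but finitely many $s\in[0,\pi]$.
    The tuple $(e^{\mathrm{i}s_{1}}L,\dots,e^{\mathrm{i}s_{m}}L)$ is positive if $s_{1}<\dots<s_{m}<s_{1}+\pi$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (i) Openness and invariance under symplectic maps are clear.
  Let $B_{1}$ be the matrix of $L_{1}$ in the chart of $L_{m}$.
  The symplectic change $(x,y)\mapsto(y-B_{1}x,-x)$ leads to the chart of $L_{1}$.
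  It sends $B$ to $-(B-B_{1})^{-1}$ and $L_{m}$ to $0$.
  Inversion reverses the order of positive definite matrices, so $(L_{2},\dots,L_{m},L_{1})$ is positive.
  Any entry other than the last can obviously be deleted, and a cyclic permutation takes care of the last.

  (ii) Every positive triple has the form $(\{y=0\},\{y=x\},\{x=0\})$ in suitable coordinates, and the stabilizer of this triple is the compact group $O(n)$.
  So the positive triples form the homogeneous space $Sp(2n,\R)/O(n)$, on which the action is proper.

  (iii) In the chart of $L'$ we have $N<L$.
  So $(L,L'',L')$ is positive if and only if $(N,L,L'',L')$ is, and by (i) this means that $L<L''<L'$ in the chart of $N$.
  Taking closures gives the formula.
  Any positive tuple extends to a positive tuple $(L_{1},\dots,L_{m},N)$: take $N<L_{1}$ in the chart of $L_{m}$ and permute cyclically.
  The last two claims can be read off in the chart of this $N$.

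  (iv) The unitary group acts transitively on Lagrangian subspaces and commutes with $e^{\mathrm{i}s}$.
  So we may assume that the chart is that of $\mathrm{i}\R^{n}$, with coordinates $x+\mathrm{i}y$.
  There the curve satisfies $dB/ds=I+B^{2}>0$.
  If $L=u\R^{n}$ with $u$ unitary, then the curve leaves this chart only when $-e^{-2\mathrm{i}s}$ is an eigenvalue of $uu^{T}$.
  Finally, if $e^{\mathrm{i}s_{m}}L=\mathrm{i}\R^{n}$, then the matrix of $e^{\mathrm{i}s_{j}}L$ is $\cot(s_{m}-s_{j})\,I$, which increases with $j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AnKa1970}
D.~V. Anosov and A.~B. Katok.
\newblock New examples in smooth ergodic theory. Ergodic diffeomorphisms.
\newblock \emph{Transactions of the Moscow Mathematical Society}, 23:1--35, 1970.

\bibitem{Ar2021}
M.~Arcostanzo.
\newblock The $C^{0}$ integrability of symplectic twist maps without conjugate points.
\newblock \emph{Ergodic Theory and Dynamical Systems}, 41:48--65, 2021.

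\bibitem{BiMa2004}
M.~L. Bialy and R.~S. MacKay.
\newblock Symplectic twist maps without conjugate points.
\newblock \emph{Israel Journal of Mathematics}, 141:235--247, 2004.

\bibitem{Bo1945}
S.~Bochner.
\newblock Compact groups of differentiable transformations.
\newblock \emph{Annals of Mathematics}, 46:372--381, 1945.

\bibitem{BuIoLaWi2005}
M.~Burger, A.~Iozzi, F.~Labourie, and A.~Wienhard.
\newblock Maximal representations of surface groups: symplectic Anosov structures.
\newblock \emph{Pure and Applied Mathematics Quarterly}, 1:543--590, 2005.

\bibitem{ChSu1996}
J.~Cheng and Y.~Sun.
\newblock A necessary and sufficient condition for a twist map being integrable.
\newblock \emph{Science in China, Series A}, 39:709--717, 1996.

\bibitem{ElSc1996}
N.~A. Elnatanov and J.~Schiff.
\newblock The Hamilton--Jacobi difference equation.
\newblock \emph{Functional Differential Equations}, 3:279--286, 1996.

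\bibitem{FlLe2021}
A.~Florio and P.~Le~Calvez.
\newblock Torsion of instability zones for conservative twist maps on the annulus.
\newblock \emph{Nonlinearity}, 34:411--423, 2021.

\bibitem{Fr1992}
J.~Franks.
\newblock A new proof of the Brouwer plane translation theorem.
\newblock \emph{Ergodic Theory and Dynamical Systems}, 12:217--226, 1992.

\bibitem{Gr1963}
L.~W. Green.
\newblock Auf Wiedersehensfl\"achen.
\newblock \emph{Annals of Mathematics}, 78:289--299, 1963.

\bibitem{Ho1948}
E.~Hopf.
\newblock Closed surfaces without conjugate points.
\newblock \emph{Proceedings of the National Academy of Sciences}, 34:47--51, 1948.

\bibitem{JiLeSaZh2026}
F.~Jim\'enez Alburquerque, M.~Leok, C.~Sard\'on, and X.~Zhao.
\newblock A Morse-family integrator for Hamilton--Jacobi dynamics across caustics.
\newblock Preprint, arXiv:2608.29645, 2026.

\bibitem{KoNo1963}
S.~Kobayashi and K.~Nomizu.
\newblock \emph{Foundations of Differential Geometry}, volume~1.
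\newblock Interscience, 1963.

\bibitem{LiVe1980}
G.~Lion and M.~Vergne.
\newblock \emph{The Weil Representation, Maslov Index and Theta Series}.
\newblock Birkh\"auser, 1980.

\bibitem{MaWe2001}
J.~E. Marsden and M.~West.
\newblock Discrete mechanics and variational integrators.
\newblock \emph{Acta Numerica}, 10:357--514, 2001.

\bibitem{OhBlLe2011}
T.~Ohsawa, A.~M. Bloch, and M.~Leok.
\newblock Discrete Hamilton--Jacobi theory.
\newblock \emph{SIAM Journal on Control and Optimization}, 49:1829--1856, 2011. arXiv:0911.2258.

\bibitem{Ru1967}
H.~R\"ussmann.
\newblock \"Uber die Normalform analytischer Hamiltonscher Differentialgleichungen in der N\"ahe einer Gleichgewichtsl\"osung.
\newblock \emph{Mathematische Annalen}, 169:55--72, 1967.

\end{thebibliography}

\end{document}
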